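# The Communication–Computation Tradeoff in Distributed Finite-Sum Optimization under Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a $\mu$-strongly convex, $L$-smooth empirical risk over a mesh network. Each agent holds $n$ convex $\bar L$-smooth losses, and the local risks are $\beta$-similar, with $\bar L/n\le\beta\le L\le\bar L$. Tian, Scutari, Cao and Gasnikov suggested that communication saved through similarity must be paid for in computation. Later work removed this price when computation is counted in full gradients. We show that the price is real when computation is counted in parallel calls to individual losses. In high dimension, and up to poly-log factors in both costs, we determine it on every connected graph of diameter $D$, for every budget of $R\ge D\sqrt{1+\beta/\mu}$ rounds. For $R\le\frac12\sqrt{L/\mu}$, the price is an additive $\bar L/(\mu R)$ calls on every topology. For larger budgets, it is governed by the sizes of balls in the graph. The lower bound covers randomized algorithms with arbitrary messages and a data-independent schedule, and a new multiscale algorithm matches it.

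## 1 INTRODUCTION

We consider $m$ agents, connected by an undirected graph, that solve
$$
\min_{x\in\mathbb R^d}u(x)\triangleq f(x)+r(x),\qquad f\triangleq\frac1m\sum_{i=1}^mf_i,\qquad f_i\triangleq\frac1n\sum_{s=1}^n\ell_{is}.\tag{P}
$$
The regularizer $r$ is public, while only agent $i$ can access the losses $\ell_{is}$. The risk $f$ is $\mu$-strongly convex and $L$-smooth, and each loss is convex and $\bar L$-smooth. We write $\kappa=L/\mu$ and $\bar\kappa=\bar L/\mu$.

**Saving communications via similarity:** Suppose that $\|\nabla^2f_i-\nabla^2f\|\le\beta$, with $\beta>\mu$. On a network with spectral gap $1-\rho$, ACC-SONATA (Tian et al., 2022) solves (P) in $\tilde O\big(\sqrt{(\beta/\mu)/(1-\rho)}\big)$ rounds. Its agents compute more than those of a plain accelerated method, and its authors suggested that this tradeoff cannot be avoided. Kovalev et al. (2022) on stars, and Takezawa et al. (2025) on meshes, then obtained the same number of rounds with only $\tilde O(\sqrt\kappa)$ local gradients. In terms of full gradients, there is thus no tradeoff.

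**Counting samples:** A full gradient is a coarse unit for an empirical risk, since $\sqrt\kappa$ of them cost $n\sqrt\kappa$ calls to individual losses. With unrestricted communication, variance reduction needs only about
$$
T_\circ\triangleq n+\sqrt\kappa+\sqrt{n\bar\kappa/m}
$$
parallel calls. The suggestion of Tian et al. therefore remains open for the application that motivated it.

> **How many parallel calls to the losses are needed to solve (P) under similarity, on a given mesh network and with a given number of communication rounds?**

**Table 1.** Costs of solving (P) when $\beta\ge\mu$, omitting all logarithmic factors. $D$ is the diameter of the graph.

| Algorithm | Rounds | Parallel calls |
|---|---|---|
| Inexact ACC-SONATA (Tian et al., 2022) | $\sqrt{(\beta/\mu)/(1-\rho)}$ | $n\sqrt{\kappa\beta/\mu}$ |
| Accelerated-SPDO (Takezawa et al., 2025) | $\sqrt{(\beta/\mu)/(1-\rho)}$ | $n\sqrt\kappa$ |
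| Minibatch Katyusha (Allen-Zhu, 2017), on a spanning tree | $D\sqrt\kappa$ | $T_\circ$ |
| **This work, upper and lower bound** | any $R\ge D\sqrt{\beta/\mu}$ | $n+\mathcal C(R)\le T_\circ+\bar\kappa/R$ |

### 1.1 Contributions

Let $\mathcal B(v,\varrho)$ be the set of agents within distance $\varrho$ of agent $v$. We answer the question in terms of
$$
\mathcal C(R)\triangleq\min_{v\in[m]}\ \max_{h\in\mathbb N,\ 1\le h\le\sqrt\kappa}\ h\cdot\min\left\{n,\ \left\lceil\frac{\bar\kappa}{h^2\,|\mathcal B(v,R/h)|}\right\rceil\right\}.\tag{1}
$$
Informally, a part of the problem that takes $h$ sequential steps needs $\bar\kappa/h^2$ samples per step. With $R$ rounds in total, each step can recruit only the agents within distance $R/h$. A single location $v$ has to serve all values of $h$.

Our results hold for $\bar L/n\le\beta\le L\le\bar L$, in the model of Sec. 2.

**(i) Lower bound:** In high dimension, every algorithm needs $\tilde\Omega(R)$ rounds or $\tilde\Omega(n+\mathcal C(R))$ parallel calls. This holds for every connected graph and every $R$ (Theorem 3).

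**(ii) Matching algorithm:** For every $R\ge D\sqrt{1+\beta/\mu}$, we solve (P) with $\tilde O(R)$ rounds and $\tilde O(n+\mathcal C(R))$ parallel calls (Theorem 5). Messages contain at most two vectors, and $r$ may be nonsmooth.

**(iii) The tradeoff:** For such $R\le\sqrt\kappa/2$, the optimal computation is $\tilde\Theta(T_\circ+\bar\kappa/R)$ on every graph. Once the second term dominates, each factor saved in communication is lost in computation.

### 1.2 Related Works

• **Lower bounds:** Arjevani and Shamir (2015) and Tian et al. (2022) bound rounds alone; see also Yarmoshik and Klimenko (2026). The first of these papers closes by asking about the cost of local computation. Finite-sum bounds (Woodworth and Srebro, 2016; Hendrikx et al., 2021) do not address similarity. Closest to Theorem 3 is the tradeoff of Woodworth et al. (2021), which concerns bounded-variance gradient oracles and all-to-all communication. Here the losses are individually smooth and can be queried repeatedly, and the graph is arbitrary.

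Our construction borrows the chain of Nesterov (2004), the hidden directions of Woodworth and Srebro (2016), and the rarely revealed links of Arjevani et al. (2023) and Woodworth et al. (2021). Its new ingredient is the interleaving of links of all scales, which produces the min–max in (1).

• **Algorithms:** Liu et al. (2024) reduce the computation of decentralized finite-sum methods without using similarity. Lee et al. (2015) save rounds on randomly partitioned data. For nonconvex problems, Murata and Suzuki (2021) and Patel et al. (2022) combine similarity with variance reduction. To our knowledge, no earlier method attains the curve (1).

Our method draws on the momentum of Katyusha (Allen-Zhu, 2017), nested variance reduction (Zhou et al., 2018), and proximal centers at several time scales (Zhang and Jaillet, 2025). Sampling near a pivot agent appears in Tyurin and Richtárik (2024). The unbiased estimator of a proximal point follows Blanchet and Glynn (2015), Asi et al. (2021) and Carmon et al. (2022).

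## 2 SETUP AND BACKGROUND

**Assumption 1.** In problem (P):

1. $r$ is proper, closed and convex, and $0\in\operatorname{dom}r$.
2. Each $\ell_{is}$ is convex, $C^2$ and $\bar L$-smooth on $\mathbb R^d$.
3. On $\operatorname{dom}r$, we have $\mu I\preceq\nabla^2f\preceq LI$ and $\|\nabla^2f_i-\nabla^2f\|\le\beta$ for all $i$.
4. The constants are known, $L\ge4\mu>0$, and $\bar L/n\le\beta\le L\le\bar L$.

The restriction $\beta\ge\bar L/n$ allows the usual statistical estimate $\beta\approx\bar L/\sqrt n$.

**Network model:** The graph is connected, undirected and known to the agents. It has $m\ge2$ vertices and diameter $D$.

**Definition 2 (Distributed algorithm).** The agents share a random seed. The seed determines a finite sequence of *slots* and *rounds*, called the schedule.

- In a **slot**, each agent $i$ may choose one pair $(s,x)$ and obtain $\ell_{is}(x)$, $\nabla\ell_{is}(x)$ and $\nabla^2\ell_{is}(x)$.
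- In a **round**, each agent sends arbitrary messages to its neighbors.
- At the end, a designated agent outputs $\hat x$.

Each action is an arbitrary measurable function of the seed and of the agent's history. We denote by $N$ and $T$ the expected numbers of rounds and slots. The algorithm is *$\varepsilon$-accurate* on a class of instances if $\mathbb E[u(\hat x)-u^\star]\le\varepsilon\,(u(0)-u^\star)$ on each of them.

Thus $T$ measures parallel computation time, and a full local gradient costs $n$ slots. Throughout,
$$
\Lambda\triangleq\ln(1/\varepsilon),\qquad R_\circ\triangleq D\sqrt{1+\beta/\mu},\qquad\varepsilon\le1/100.
$$
For a symmetric gossip matrix $W$ with gap $1-\rho$, a Chebyshev polynomial in $W$ of degree $O(\log m/\sqrt{1-\rho})$ has only positive entries. Hence $D=O(\log m/\sqrt{1-\rho})$, and $R_\circ$ is at most the round complexity of ACC-SONATA, up to logarithms.

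## 3 LOWER COMPLEXITY BOUND

**Theorem 3.** *Let $\Xi=\lceil\log_2(8m\kappa\Lambda)\rceil$. There is $d_0=d_0(m,n,\mu,L,\bar L,\varepsilon)$ such that the following holds for $d\ge d_0$ and every connected graph. If an algorithm is $\varepsilon$-accurate on all instances satisfying Assumption 1 with $r=0$, then $T\ge n/2$ and*
$$
\frac NR+\frac T{\mathcal C(R)}\ \ge\ \frac{\Lambda}{2^{15}\,\Xi^2}\qquad\text{for every }R>0.\tag{2}
$$

The proof is in Appendix A. The next proposition describes the part of $\mathcal C$ that does not depend on the graph.

**Proposition 4.** *On every connected graph:*

*(a) $T_\circ/4\le n+\mathcal C(R)\le T_\circ+\bar\kappa/R$ for all $R>0$;*

*(b) $\mathcal C(R)\ge\bar\kappa/(2R)$ if $\max\{1,\sqrt{\bar\kappa/n}\}\le R\le\sqrt\kappa/2$.*

*Proof.* Taking $h=\lfloor\sqrt\kappa\rfloor$ gives $\sqrt\kappa\le2\mathcal C(R)$. If $\bar\kappa\ge mn$, taking $h=\lfloor\sqrt{\bar\kappa/(mn)}\rfloor$ gives $\sqrt{n\bar\kappa/m}\le2\mathcal C(R)$. Otherwise $\sqrt{n\bar\kappa/m}\le n$. This proves the left inequality in (a).

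By connectivity, $\mathcal B(v,R/h)$ contains either all agents or at least $R/h$ of them. The term indexed by $h$ in (1) is at most $h+\sqrt{n\bar\kappa/m}$ in the first case, and at most $h+\bar\kappa/R$ in the second. This proves the right inequality.

For (b), take $h=\lfloor R\rfloor+1\le2R$. Then $\mathcal B(v,R/h)=\{v\}$ and $\bar\kappa/h^2\le n$. ∎

For $R$ as in (b), Theorem 3 gives
$$
N\le\frac{R\,\Lambda}{2^{16}\,\Xi^2}\quad\Longrightarrow\quad T\ge\frac{\bar\kappa}{R}\cdot\frac{\Lambda}{2^{17}\,\Xi^2}.\tag{3}
$$
This implication holds even for algorithms that are accurate only when $\beta=0$ (Remark 10). Perfect similarity therefore does not remove the tradeoff.

## 4 A MATCHING ALGORITHM

Fix $R\ge R_\circ$. The iterates are kept by a *leader* $v$ that attains the minimum in (1).

**Sampled differences:** Let $S$ be a set of agents and $f_S=|S|^{-1}\sum_{i\in S}f_i$. To compute $\mathrm{Diff}(S,b;x,x')$, each $i\in S$ averages $\nabla\ell_{is}(x)-\nabla\ell_{is}(x')$ over $b$ fresh independent uniform indices $s$. If $b\ge n$, it averages over all $n$ indices instead. The results are then averaged over $S$, so the mean is $\nabla f_S(x)-\nabla f_S(x')$.

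For $S=\mathcal B(v,\varrho)$, a broadcast and an aggregation along a breadth-first tree deliver this vector to the leader. The cost is $2\min\{b,n\}$ slots and at most $2\min\{\varrho,D\}$ rounds.

**Tuning:** Set
$$
\chi=400\log_2(2n\kappa),\qquad\lambda=\mu+16\chi\beta,\qquad\alpha=\sqrt{\lambda/\mu}.
$$
Let $H=2^J$ be the smallest power of two with $H\ge2\chi\sqrt{1+L/\lambda}$, and let $a=H/\chi$. Since $H<4\chi\sqrt{2\kappa}$, we have
$$
24(J+1)\le\chi,\qquad\lambda a^2\ge4(L+\lambda).\tag{4}
$$
For $0\le j<J$, define
$$
h_j=\big\lfloor\min\{\sqrt\kappa,\ \alpha H2^{-j}\}\big\rfloor,\qquad S_j=\mathcal B(v,R/h_j),\qquad b_j=\left\lceil\frac{48\chi^2\bar\kappa}{h_j^2|S_j|}\right\rceil.
$$
Finally, let
$$
q=\Big\lfloor\min\Big\{\alpha,\sqrt{mn\lambda/\bar L}\Big\}\Big\rfloor\ge1,\qquad b_*=\left\lceil\frac{16\chi^2q\bar L}{\lambda m}\right\rceil,\qquad k_0=\big\lceil\log_4\big((1+\alpha^2)\chi q\big)\big\rceil.
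$$

---

**Algorithm 1:** $\mathrm{INNER}(c,w,\hat g)$

**Input:** a center $c$, a point $w\in\operatorname{dom}r$, and an estimate $\hat g$ of $\nabla f(w)$.

Set $x_t=z_t=w$ for $t\le0$, and $A=1+a\sum_{j=0}^J2^{-j}$. The *level-$j$ blocks* are the integer intervals $(k2^j,(k+1)2^j]$, $k\in\mathbb Z$. Let $X_t^j$ and $Z_t^j$ be the averages of the $x$- and $z$-iterates over the level-$j$ block preceding the one that contains $t$.

**for** $t=1,\dots,H$:

(S.1) Set $y_t=\big(z_{t-1}+a\sum_{j=0}^J2^{-j}X_t^j\big)/A$. Write $Y_t^0=y_t$, and $Y_t^j=X_t^j$ for $j\ge1$.

(S.2) For $0\le j<J$: if $t$ starts a level-$j$ block, set $\Delta_t^j=\mathrm{Diff}(S_j,b_j;Y_t^j,Y_t^{j+1})$. Otherwise set $\Delta_t^j=\Delta_{t-1}^j$.

(S.3) With $g_t=\hat g+\sum_{j<J}\Delta_t^j+\lambda(y_t-c)$, set
$$
z_t=\arg\min_z\Big\{\langle g_t,z\rangle+r(z)+\frac{\lambda a}2\sum_{j=0}^J2^{-j}\|z-Z_t^j\|^2\Big\},\qquad x_t=y_t+\frac{z_t-z_{t-1}}A.
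$$

**Output:** $\frac1H\sum_{t=1}^Hx_t$.

---

**Algorithm 2:** $\mathrm{PROX}(c,\tilde x)$

**Input:** a center $c$ and a snapshot $\tilde x\in\operatorname{dom}r$ with known $\nabla f(\tilde x)$.

Write $\mathrm{Step}(w,b)=\mathrm{INNER}\big(c,\,w,\,\nabla f(\tilde x)+\mathrm{Diff}([m],b;w,\tilde x)\big)$.

(S.1) Starting from $\tilde x$, apply $\mathrm{Step}(\cdot,b_*)$ $k_0$ times. Call the result $w_0$.

(S.2) Draw $Q\ge1$ with $\Pr(Q=k)=2^{-k}$. For $k=1,\dots,Q$, set $w_k=\mathrm{Step}(w_{k-1},2^kb_*)$.

**Output:** $w_0$ and $\hat p=w_0+2^Q(w_Q-w_{Q-1})$.

---

**Algorithm 3:** $\mathrm{OUTER}(x^0)$

Set $z^0=x^0$, $\bar A=1+\alpha+\alpha/q$ and $K=q\lceil6\alpha/q\rceil$. Split $\{1,\dots,K\}$ into epochs of length $q$. The snapshot $\tilde x^t$ is $x^0$ in the first epoch, and afterwards the average of the $x$-iterates of the preceding epoch. Compute $\nabla f(\tilde x^t)$ once per epoch.

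**for** $t=1,\dots,K$:
$$
c^t=\frac{z^{t-1}+\alpha x^{t-1}+(\alpha/q)\tilde x^t}{\bar A},\qquad(x^t,\hat p^t)=\mathrm{PROX}(c^t,\tilde x^t),\qquad z^t=z^{t-1}+\bar A(\hat p^t-c^t).
$$

**Output:** $\frac1K\sum_{t=1}^Kx^t$.

---

**Algorithm rationale:** As in ACC-SONATA, the outer loop is an accelerated proximal method with regularization of order $\beta$, up to a logarithm. Within a subproblem, this regularization makes the local risks nearly interchangeable, so the leader can borrow samples from any group of agents. Frequently refreshed parts of the gradient use small balls, and rarely refreshed parts use large ones.

**Challenges:** A level-$j$ sample is reused for $2^j$ steps, so its error is correlated with the iterates. Restarting at every level would lose a constant factor per level. The anchors $X^j$ and $Z^j$ control all levels in one inequality, and the losses then add up instead of multiplying.

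### 4.1 Convergence Analysis

**Theorem 5.** *Under Assumption 1, on any connected graph and for any $R\ge R_\circ$, apply $\mathrm{OUTER}$ $\lceil\log_2(1/\varepsilon)\rceil$ times in succession, starting from $0$. This algorithm is $\varepsilon$-accurate, with*
$$
N=\tilde O(R\,\Lambda),\qquad T=\tilde O\big((n+\mathcal C(R))\,\Lambda\big),
$$
*where $\tilde O$ hides powers of $\log(2n\kappa)$. It uses only gradients of the losses and the proximal map of $r$.*

The proof is in Appendix B. Together, Theorems 3 and 5 identify $R\mapsto n+\mathcal C(R)$ as the tradeoff curve for $R\ge R_\circ$, up to poly-log factors on both axes.

**Statistical similarity:** Take $\bar L=L$, $\beta=L/\sqrt n$, $m\ge n$ and $\kappa\ge n^2$. Then $T_\circ\asymp\sqrt\kappa$, and Proposition 4 gives
$$
n+\mathcal C(R_\circ)\asymp\sqrt\kappa\,\big(1+n^{1/4}/D\big).
$$
On networks of small diameter, using $\tilde O(R_\circ)$ rounds thus costs a polynomial factor in computation. When $D\ge n^{1/4}$, it costs only logarithms.

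**Budgets above $\sqrt\kappa$:** Here the topology matters. On a star, $n+\mathcal C(R)\asymp T_\circ$ for $R\ge\sqrt\kappa$. Between $R=\sqrt\kappa/2$ and $R=\sqrt\kappa$, the curve can therefore drop by a factor of order $\bar L/L$. On a torus of fixed dimension $k$ with equal sides, $|\mathcal B(v,\varrho)|\asymp\min\{m,(1+\varrho)^k\}$, and so
$$
n+\mathcal C(R)\asymp T_\circ+\frac{\bar\kappa}R\Big(\frac{\sqrt\kappa}R\Big)^{k-1}\qquad\text{for }R\ge\sqrt\kappa.
$$

**Scope:** The lower bound is a worst-case statement over similar data, not an average over i.i.d. samples. We do not determine the whole curve for $\beta<\bar L/n$ or for $R<R_\circ$. Unlike ACC-SONATA, the algorithm needs a leader and a spanning tree, and its constants are not tuned for practical use.

## A PROOF OF THEOREM 3

### A.1 Sketch of the Proof

Step 1 assigns to each agent a scale at which its neighborhood is too small. Step 2 builds a chain that interleaves links of all these scales, each hidden in a random set of losses. Step 3 shows that the links must be found in order. Step 4 shows that, wherever a link is found, the following links include some that are slow to find from that location.

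The notation of this appendix is independent of that in Sec. 4.

### A.2 Step 1: Choice of the Scales

We first show that $T\ge n/2$. Let all losses equal $\frac\mu2\|x\|^2$. Add $\pm mn\mu\langle e,x\rangle$ to one uniformly chosen loss, where $e$ is a fixed unit vector and the sign is uniform. The relative gap of the output is $\|\hat x\pm e\|^2$.

The run without the linear term queries at most $mT$ losses in expectation. So the chosen loss is missed with probability at least $1-T/n$. In that case $\hat x$ does not depend on the sign, and the relative gap averages to at least $1$. Hence $\varepsilon\ge1-T/n$.

Now suppose that (2) fails for some $R$, and write $\mathcal C=\mathcal C(R)$. For each agent $v$, let $h_v$ attain the maximum in (1), and put
$$
B_v=\mathcal B(v,R/h_v),\qquad b_v=\min\Big\{n,\Big\lceil\frac{\bar\kappa}{h_v^2|B_v|}\Big\rceil\Big\}.
$$
Then $h_vb_v\ge\mathcal C$. Define the integers $j_v\ge0$, $W_v$ and $J$ by
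$$
\sqrt\kappa/h_v\le2^{j_v}<2\sqrt\kappa/h_v,\qquad W_v=\Xi\,2^{j_v+1},\qquad J=\max_vj_v.
$$
Note that $J+2\le\Xi$.

Since $h_vn\ge\mathcal C>2^{15}\Xi^2T/\Lambda$ and $T\ge n/2$, we have $h_v>2^{14}\Xi^2/\Lambda$. Therefore
$$
W_v<\frac{4\Xi\sqrt\kappa}{h_v}<\frac{\Lambda\sqrt\kappa}{2^{12}\,\Xi}.\tag{5}
$$
Let $M$ be the largest multiple of $2^{J+2}$ not exceeding $\Lambda\sqrt\kappa/(28\Xi)$. By (5),
$$
\frac{\Lambda\sqrt\kappa}{56\,\Xi}\le M\le\frac{\Lambda\sqrt\kappa}{28\,\Xi},\qquad W_v\le M/4\quad\text{for all }v.\tag{6}
$$

### A.3 Step 2: The Hard Instance

Let $\tau_k=\gcd(k,2^J)$ and $\omega_k=\tau_{k-1}+\tau_k$. These sequences have period $2^J$, and
$$
\Omega\triangleq\sum_{k=1}^M\omega_k=(J+2)M,\qquad\sum_{k=M/2+1}^M\omega_k=\Omega/2.
$$
Let $e_1,\dots,e_M$ be a uniformly random orthonormal system in $\mathbb R^d$. Put $\zeta_k(x)=\langle e_k,x\rangle/\sqrt{\omega_k}$ and $\nu(x)=\sqrt{1+\|x\|^2}$.

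For $\delta\in(0,1)$, define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\min\{1,t_+/\delta\}$. For $1\le k<M$, *link $k$* is the function
$$
\phi_k(x)=\psi\big(\zeta_k(x)-\zeta_{k+1}(x)-\delta\nu(x)\big).
$$
Its weight and its frequency are
$$
c_k=\frac L{6\tau_k},\qquad\pi_k=\frac1{mn}\Big\lceil\frac{mnL}{\bar L\tau_k^2}\Big\rceil\le1.
$$
Arrange the pairs $(i,s)$ on a cycle, in the order of $i+m(s-1)$. Let $\mathcal A_k$ be a uniformly random arc of $\pi_kmn$ pairs, independent across $k$ and of the $e_k$'s. Each pair lies in $\mathcal A_k$ with probability $\pi_k$. The number of pairs of any one agent in $\mathcal A_k$ is within $1$ of $\pi_kn$. Define
$$
\ell_{is}(x)=\mu\|x\|^2-\zeta_1(x)+\sum_{k:\,(i,s)\in\mathcal A_k}\frac{c_k}{\pi_k}\phi_k(x),
$$
so that $f(x)=\mu\|x\|^2-\zeta_1(x)+\sum_kc_k\phi_k(x)$.

Below, "$\delta$ small" refers to a threshold that depends only on $m,n,\mu,L,\bar L,\varepsilon$. Given these parameters, $(J,M)$ takes finitely many values.

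**Lemma 6.** *For $\delta$ small, every realization satisfies Assumption 1 with $r=0$.*

*Proof.* Let $a_k=\nabla(\zeta_k-\zeta_{k+1})$, so $\|a_k\|\le1$. We have $\|\nabla\nu\|\le1$ and $\|\nabla^2\nu\|\le1/\nu$. At the argument of $\phi_k$, also $0\le\psi'\le\|x\|$. Hence
$$
\|\nabla^2\phi_k-\psi''a_ka_k^\top\|\le4\delta,\qquad0\le\psi''\le1.
$$
In particular, $\nabla^2\ell_{is}\succeq\mu I$ for $\delta$ small.

For every $z$, we have $\sum_k\tau_k\langle a_k,z\rangle^2\le2\sum_k\omega_k\zeta_k(z)^2\le2\|z\|^2$. So if $4\delta\Omega\le1$, all real coefficients $w_k$ satisfy
$$
\Big\|\sum_kw_k\nabla^2\phi_k\Big\|\le3\max_k\frac{|w_k|}{\tau_k}.
$$
Now $c_k/\tau_k\le L/6$ and $c_k/(\pi_k\tau_k)\le\bar L/6$. Thus $\|\nabla^2f\|\le2\mu+L/2\le L$, and likewise $\|\nabla^2\ell_{is}\|\le\bar L$. In $f_i-f$, the coefficient of $\phi_k$ has modulus at most $c_k/(n\pi_k)$. Hence $\|\nabla^2f_i-\nabla^2f\|\le\bar L/(2n)\le\beta$. ∎

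**Lemma 7.** *For $\delta$ small, if $|\langle e_k,x\rangle|\le\delta\nu(x)$ for all $k>M/2$, then*
$$
f(x)-f^\star\ge\tfrac14\sqrt\varepsilon\,\big(f(0)-f^\star\big).
$$

*Proof.* Let $f^0$ be obtained from $f$ by replacing each $\phi_k$ with $\frac12(\zeta_k-\zeta_{k+1})_+^2$. Starting from $y_M>0$, define $y_{M-1},\dots,y_1$ by
$$
c_k(y_k-y_{k+1})=2\mu Y_{k+1},\qquad Y_k=\sum_{l\ge k}\omega_ly_l,
$$
and scale so that $2\mu Y_1=1$. Then $y_1>\dots>y_M>0$. Differentiation shows that $\sum_k\sqrt{\omega_k}\,y_ke_k$ minimizes $f^0$. Since $f^0+\zeta_1$ is positively homogeneous of degree two,
$$
f^0(0)-\min f^0=y_1/2=\mu y_1Y_1\le\mu\,\Omega\,y_1^2.
$$

Let $\theta=\sqrt{12/\kappa}$ and $U_k=\max\{y_k,\theta Y_k\}$. The recursion reads $y_k=y_{k+1}+\theta^2\tau_kY_{k+1}$ and $Y_k=Y_{k+1}+\omega_ky_k$. It gives
$$
U_k\le(1+\theta\tau_k)(1+\theta\omega_k)U_{k+1},\qquad U_M\le(1+\theta\omega_M)y_M.
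$$
By (6), $\theta\Omega\le\Lambda/8$. Therefore $y_1\le e^{2\theta\Omega}y_M\le\varepsilon^{-1/4}y_M$.

Both $f$ and $f^0$ vanish at $0$ and are at least $\mu\|x\|^2-\|x\|$. So their minimizers lie in the ball $\|x\|\le1/\mu$, and the lemma is trivial outside this ball. Moreover $0\le f^0-f\le2\delta\nu^2\sum_kc_k$. Inside the ball, the $2\mu$-strong convexity of $f^0$ gives
$$
f(x)-f^\star\ge\mu\sum_{k>M/2}\omega_k\big(y_k-\zeta_k(x)\big)^2-O(\delta)\ge\tfrac12\mu\,\Omega\,y_M^2-O(\delta).
$$
Also $f(0)-f^\star\le\mu\Omega y_1^2+O(\delta)$. Neither the $y_k$ nor the constants in $O(\delta)$ depend on $d$, on $\delta$ or on the realization. Since $y_M^2\ge\sqrt\varepsilon\,y_1^2$, the claim follows. ∎

Fix $\delta$ so that both lemmas hold.

### A.4 Step 3: Links Are Found in Order

We compare the true run of the algorithm with an *ideal run*. For the analysis only, give each agent a counter, initially $1$.

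- If agent $i$ has counter $k$ and queries $\ell_{is}$, it receives the answer for $\ell_{is}$ with all links $l>k$ deleted. If $k<M$ and $(i,s)\in\mathcal A_k$, its counter becomes $k+1$, and we say that it *crosses* link $k$.
- In a round, each counter becomes the maximum over the agent and its neighbors.

*Run $k$* is the ideal run with $\mathcal A_k$ replaced by the empty set; run $M$ is the ideal run itself. In run $k$ no counter exceeds $k$. So run $k$ depends only on the seed, on $e_1,\dots,e_k$, and on $\mathcal A_1,\dots,\mathcal A_{k-1}$. The following invariant holds.

> (★) At all times, an agent's counter in run $k$ is the minimum of $k$ and its ideal counter. If its ideal counter is at most $k$, its history is the same in both runs.

We check (★) by induction along the schedule. In a slot, an agent with ideal counter at most $k$ asks the same query in both runs. It gets the same answer and update unless it crosses link $k$, in which case its two counters become $k+1$ and $k$. An agent with ideal counter above $k$ keeps counter $k$ in run $k$. In a round, the maximum commutes with $\min\{k,\cdot\}$. An agent whose new ideal counter is at most $k$ hears only from agents whose histories agree in the two runs.

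**Lemma 8.** *For $d\ge d_0$, the following holds with probability at least $7/8$. The true and ideal runs coincide, and if the final counter of the output agent is at most $M/2$, then $\hat x$ satisfies the hypothesis of Lemma 7.*

*Proof.* Let $x$ be a query or the output of run $k$, and let $l>k$. Given the variables that determine run $k$, the vector $e_l$ is uniform on the unit sphere of a subspace of dimension $d-k$. By Chebyshev's inequality,
$$
\Pr\big(|\langle e_l,x\rangle|\ge\delta\nu(x)/2\big)\le\frac4{\delta^2(d-M)}.
$$
The expected number of triples $(k,l,x)$ is at most $M^2(mT+1)$. Since (2) fails, $T\le\Lambda\mathcal C\le\Lambda n\sqrt\kappa$. So for a suitable $d_0$, none of these events occurs, with probability at least $7/8$.

In that case, consider an ideal query made with counter $k$. By (★), it is also a query of run $k$. Hence every link $l>k$ vanishes in a neighborhood of the query point, and the ideal answer is the true one. The claim about $\hat x$ follows from (★) with $k=M/2$. ∎

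### A.5 Step 4: Every Location Has a Slow Scale

For an agent $v$ and $k\le M/4$, call $(v,k)$ *lucky* if both of the following happen in the ideal run:

- $v$ crosses link $k$, in some slot $\sigma$;
- every link $l\in(k,k+W_v]$ is crossed by an agent of $B_v$ in one of the slots $\sigma+1,\dots,\sigma+\lfloor b_v/8\rfloor$.

**Lemma 9.** *With probability at least $7/8$, no pair is lucky.*

*Proof.* Fix the seed, the vectors $e_l$ and a pair $(v,k)$. We may assume $b_v\ge8$, since otherwise the window of slots is empty. Then $b_v\le n$ and $b_v\le2\bar\kappa/(h_v^2|B_v|)$.

By (★), the crossings of link $l$ can be read from run $l+1$. So they are determined by $\mathcal A_1,\dots,\mathcal A_l$. In particular, $\sigma$ is determined by $\mathcal A_1,\dots,\mathcal A_k$; it is unique because counters never decrease.

The interval $(k,k+W_v]$ contains $\Xi$ integers $l\equiv2^{j_v}\pmod{2^{j_v+1}}$. Each of them has $\tau_l=2^{j_v}$, and hence $\pi_l\le h_v^2/\bar\kappa+1/(mn)$.

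Take such an $l$ and condition on $\mathcal A_1,\dots,\mathcal A_{l-1}$, which fixes $\sigma$ and run $l$. By (★), a query that crosses link $l$ is also made in run $l$, by the same agent in the same slot. So the conditional probability that $B_v$ crosses link $l$ within the window is at most
$$
\pi_l\,|B_v|\,\frac{b_v}8\le\frac28+\frac18\le\frac12.\tag{7}
$$
Conditioning successively on these $\Xi$ links, $(v,k)$ is lucky with probability at most $2^{-\Xi}$. Finally, $mM2^{-\Xi}\le1/8$. ∎

**Conclusion of the proof.** Suppose that no pair is lucky and that the final counter of the output agent exceeds $M/2$. Tracing this counter backwards, we find agents $i_1,\dots,i_{M/2}$ such that $i_k$ crosses link $k$ in slot $T_k$, after $N_k$ rounds, with
$$
T_k<T_l\quad\text{and}\quad\operatorname{dist}(i_k,i_l)\le N_l-N_k\qquad\text{for }k<l.
$$
Let $k\le M/4$, $v=i_k$ and $k'=k+W_v$. By (6), $k'\le M/2$. Since $(v,k)$ is not lucky, either $N_{k'}-N_k>R/h_v$, or $T_{k'}-T_k>b_v/8\ge\mathcal C/(8h_v)$. In both cases, (5) gives
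$$
\frac{N_{k'}-N_k}R+\frac{T_{k'}-T_k}{\mathcal C}\ge\frac1{8h_v}\ge\frac{k'-k}{32\,\Xi\sqrt\kappa}.
$$
Start at $k=1$ and repeat the jump $k\mapsto k'$ until $k>M/4$. Summing, the realized numbers $\hat N$ of rounds and $\hat T$ of slots satisfy
$$
\frac{\hat N}R+\frac{\hat T}{\mathcal C}\ge\frac M{128\,\Xi\sqrt\kappa}\ge\frac\Lambda{7168\,\Xi^2}.
$$
Since (2) fails, Markov's inequality bounds the probability of this event by $7168/2^{15}<1/4$.

By Lemmas 8 and 9, Lemma 7 thus applies to $\hat x$ with probability at least $1/2$. The expected relative gap over the random instance is then at least $\sqrt\varepsilon/8>\varepsilon$. This contradicts $\varepsilon$-accuracy. ∎

**Remark 10 ($\beta=0$).** Restrict the maximum in (1) to $h\ge\sqrt{\bar\kappa/n}$. This range contains the value of $h$ used in Proposition 4(b). Take $\mathcal A_k=[m]\times I_k$, where $I_k$ is a uniform subset of $[n]$ of size $\lceil nL/(\bar L\tau_k^2)\rceil$, and let $\pi_k=|I_k|/n$. All agents then hold the same losses. In Lemma 9 we now have $\pi_l\le2h_v^2/\bar\kappa$, so the bound $1/2$ in (7) persists. The instance of Step 1 also has identical local Hessians, and the rest of the proof is unchanged. Hence (3) holds on the class with $\beta=0$.

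## B PROOF OF THEOREM 5

### B.1 Sketch of the Proof

Step 1 shows that INNER contracts the gap of a proximal subproblem. Step 2 turns this into an unbiased estimate of the proximal point. Step 3 analyzes the outer loop, and Step 4 counts rounds and slots.

**Notation and basic facts.** Let $V_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. A convex $\bar L$-smooth function $\ell$ satisfies $\|\nabla\ell(x)-\nabla\ell(y)\|^2\le2\bar LV_\ell(x,y)$ (Nesterov, 2004, Theorem 2.1.5). Hence, for **every** point $y$,
$$
\operatorname{Var}\big[\mathrm{Diff}(S,b;x,x')\big]\le\frac{4\bar L}{b|S|}\big(V_{f_S}(x,y)+V_{f_S}(x',y)\big)\,\mathbf 1\{b<n\}.\tag{8}
$$
Given a center $c$, let
$$
F=f+\tfrac\lambda2\|\cdot-c\|^2,\qquad P=F+r,\qquad p=\arg\min P,\qquad\Gamma=P-P(p).
$$
By optimality of $p$, every $x\in\operatorname{dom}r$ satisfies
$$
E(x)\triangleq\Gamma(x)-\tfrac\lambda2\|x-p\|^2\ \ge\ V_f(x,p)\ \ge\ \tfrac\mu2\|x-p\|^2.\tag{9}
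$$
All iterates of INNER lie in $\operatorname{dom}r$. There $V_{f_S}\le V_F$ for every $S$, because $\lambda\ge\beta$.

### B.2 Step 1: Inner-Loop Convergence

**Lemma 11.** *The output $w^+$ of $\mathrm{INNER}(c,w,\hat g)$ satisfies*
$$
\mathbb E\,\Gamma(w^+)\le\tfrac18\Gamma(w)+\frac{4\chi}\lambda\|\hat g-\nabla f(w)\|^2.
$$

*Proof.* Put $\gamma=\lambda a$, and define
$$
\mathcal V_j=2^{-j}\sum_{t=1}^HV_F(X_t^j,y_t),\qquad\mathcal Z_j=2^{-j}\sum_{t=1}^H\|z_t-Z_t^j\|^2.
$$
Let $\mathcal V$ and $\mathcal Z$ be their sums over $0\le j\le J$. Note that $Z_t^0=z_{t-1}$ and $X_t^J=Z_t^J=w$.

*A pathwise inequality.* Let $l_t(x)=P(x)-V_F(x,y_t)$. This function is $r$ plus an affine term, so it is convex, and $l_t\le P$. We have $Ax_t=z_t+a\sum_j2^{-j}X_t^j$. By smoothness of $F$ and convexity of $l_t$,
$$
A\,P(x_t)\le l_t(z_t)+a\sum_j2^{-j}l_t(X_t^j)+\frac{L+\lambda}{2A}\|z_t-z_{t-1}\|^2.
$$
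By (4), the last coefficient is at most $\gamma/8$. The optimality condition for $z_t$ gives
$$
l_t(z_t)-l_t(p)\le\frac\gamma2\sum_j2^{-j}\Big(\|Z_t^j-p\|^2-\|z_t-p\|^2-\|z_t-Z_t^j\|^2\Big)+\langle g_t-\nabla F(y_t),p-z_t\rangle.
$$
For every nonnegative convex $\varphi$, Jensen's inequality on each block yields
$$
2^{-j}\sum_{t=1}^H\big(\varphi(X_t^j)-\varphi(x_t)\big)\le\varphi(w),\tag{10}
$$
and the same holds for $Z_t^j$ and $z_t$. We sum the two preceding inequalities over $t$, and use (10), $l_t(p)\le P(p)$ and $\frac\gamma2\|w-p\|^2\le a\Gamma(w)$. This gives
$$
\sum_t\Gamma(x_t)+a\mathcal V+\frac{3\gamma}8\mathcal Z\le2(J+1)a\,\Gamma(w)+\sum_t\langle g_t-\nabla F(y_t),p-z_t\rangle.\tag{11}
$$

Decompose the gradient error as $g_t-\nabla F(y_t)=e+d_t+\sum_{j<J}\xi_t^j$. Here $e=\hat g-\nabla f(w)$, the noise $\xi_t^j$ is $\Delta_t^j$ minus its conditional mean when drawn, and the bias is
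$$
d_t=\sum_{j<J}\Big[\nabla(f_{S_j}-f)(Y_t^j)-\nabla(f_{S_j}-f)(Y_t^{j+1})\Big].
$$

*The noise.* The points $Y_t^j$, $Y_t^{j+1}$ and $Z_t^j$ are constant on each level-$j$ block, and are known before its samples are drawn. So $\mathbb E\langle\xi_t^j,p-Z_t^j\rangle=0$, and Young's inequality gives
$$
\mathbb E\sum_t\langle\xi_t^j,p-z_t\rangle\le\frac\gamma8\,\mathbb E\mathcal Z_j+\frac{2^{j+1}}\gamma\sum_t\mathbb E\|\xi_t^j\|^2.
$$
Since $h_j\le\alpha H2^{-j}$, we have $b_j|S_j|\ge48\bar L\,4^j/(\lambda a^2)$. The bound (8) holds for all $y$ simultaneously, so we may apply it pathwise with $y=y_t$. This yields
$$
\frac{2^{j+1}}\gamma\,\mathbb E\|\xi_t^j\|^2\le\frac a6\,2^{-j}\,\mathbb E\big[V_F(Y_t^j,y_t)+V_F(Y_t^{j+1},y_t)\big].
$$
Summed over $t$, the right side is at most $\frac a6\mathbb E[\mathcal V_j+2\mathcal V_{j+1}]$. The total contribution of the noise to (11) is therefore at most $\mathbb E[\frac\gamma8\mathcal Z+\frac a2\mathcal V]$.

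*The bias.* Similarity gives $\|d_t\|\le2\beta\sum_{j=1}^J\|X_t^j-y_t\|$. By Cauchy–Schwarz, $\sum_j2^j\le2H$ and the $\lambda$-strong convexity of $F$,
$$
\sum_t\|d_t\|^2\le\frac{16\beta^2H}\lambda\,\mathcal V.
$$
Using Young's inequality, $H=\chi a$ and $\lambda\ge16\chi\beta$, we obtain
$$
\begin{aligned}
\sum_t\langle e+d_t,p-z_t\rangle&\le\frac\gamma{8H}\sum_t\|z_t-p\|^2+\frac{2\chi}\lambda\sum_t\|e+d_t\|^2\\
&\le\frac\gamma4\mathcal Z_J+\frac a2\Gamma(w)+\frac{4\chi H}\lambda\|e\|^2+\frac a4\mathcal V.
\end{aligned}
$$

The left side of (11) absorbs all terms in $\mathcal V$ and $\mathcal Z$. What remains is
$$
\mathbb E\sum_t\Gamma(x_t)\le3(J+1)a\,\Gamma(w)+\frac{4\chi H}\lambda\|e\|^2.
$$
Divide by $H$, and use (4) and the convexity of $\Gamma$. ∎

### B.3 Step 2: An Unbiased Proximal Point

**Lemma 12.** *The outputs of $\mathrm{PROX}(c,\tilde x)$ satisfy $\mathbb E\hat p=p$ and*
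$$
\mathbb E\Big[\Gamma(w_0)+\frac\lambda2\|\hat p-p\|^2\Big]\le\frac{E(\tilde x)}{3q}.
$$

*Proof.* Let $\eta=1/(\chi q)\le1/8$ and $\tilde E=E(\tilde x)$. By (8) with $y=p$ and by (9), the gradient estimate in $\mathrm{Step}(w,b)$ has mean squared error at most $\frac{4\bar L}{mb}(\Gamma(w)+\tilde E)\mathbf 1\{b<n\}$. Lemma 11 and the choice of $b_*$ then give, for $k\ge0$,
$$
\mathbb E\,\Gamma\big(\mathrm{Step}(w,2^kb_*)\big)\le\tfrac14\Gamma(w)+2^{-k}\eta\tilde E\,\mathbf 1\{2^k<n\}.\tag{12}
$$
For the analysis, generate the whole sequence $(w_k)_{k\ge0}$ independently of $Q$, and let $\epsilon_k=\mathbb E\Gamma(w_k)$.

By (9), $\Gamma(\tilde x)\le(1+\alpha^2)\tilde E$. So the $k_0$ initial steps give $\epsilon_0\le\eta\tilde E+\frac43\eta\tilde E\le3\eta\tilde E$. For $k\ge1$, (12) gives
$$
2^k\epsilon_k\le\tfrac12\,2^{k-1}\epsilon_{k-1}+\eta\tilde E\,\mathbf 1\{2^k<n\}.
$$
Applying this to partial sums, we get $\Sigma\triangleq\sum_{k\ge0}2^k\epsilon_k\le(6+2\log_2n)\eta\tilde E$.

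Since $\mathbb E\|w_k-p\|^2\le2\epsilon_k/\lambda$,
$$
\mathbb E\|\hat p-p\|^2\le\frac4\lambda\epsilon_0+\frac8\lambda\sum_{k\ge1}2^k(\epsilon_k+\epsilon_{k-1})\le\frac{24}\lambda\Sigma.
$$
The quantity in the lemma is thus at most $13\Sigma\le\chi\eta\tilde E/3=\tilde E/(3q)$. Finally,
$$
\mathbb E\hat p=\mathbb Ew_0+\sum_{k\ge1}(\mathbb Ew_k-\mathbb Ew_{k-1})=\lim_k\mathbb Ew_k=p.\qquad∎
$$

### B.4 Step 3: Outer-Loop Convergence

**Lemma 13.** *Let $\mathcal U=u-u^\star$. The output $x^+$ of $\mathrm{OUTER}(x^0)$ satisfies $\mathbb E\,\mathcal U(x^+)\le\mathcal U(x^0)/2$.*

*Proof.* Condition on the past before step $t$, and use the notation of Sec. B.1 with $c=c^t$. Let $G=\lambda(c-p)$. Expanding the definition of $E$ gives, for $x\in\operatorname{dom}r$,
$$
u(x)=P(p)+\langle G,x-c\rangle+\frac{\|G\|^2}{2\lambda}+E(x).
$$
Add these identities at $x^\star$, $x^{t-1}$ and $\tilde x^t$, with weights $1$, $\alpha$ and $\alpha/q$. Since $E\ge0$,
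$$
u^\star+\alpha u(x^{t-1})+\frac\alpha qu(\tilde x^t)\ge\bar AP(p)+\langle G,x^\star-z^{t-1}\rangle+\frac{\bar A}{2\lambda}\|G\|^2+\frac\alpha qE(\tilde x^t).
$$
Let $\Phi^t=\frac\lambda{2\bar A}\|z^t-x^\star\|^2$. Because $\hat p^t$ is unbiased,
$$
\mathbb E\Phi^t=\Phi^{t-1}+\langle G,x^\star-z^{t-1}\rangle+\frac{\bar A}{2\lambda}\|G\|^2+\frac{\bar A\lambda}2\mathbb E\|\hat p^t-p\|^2.
$$
We also have $u(x^t)\le P(p)+\Gamma(x^t)$ and $\bar A\le3\alpha$. With Lemma 12, these relations give
$$
\mathbb E\big[\bar A\,\mathcal U(x^t)+\Phi^t\big]\le\alpha\,\mathcal U(x^{t-1})+\frac\alpha q\,\mathcal U(\tilde x^t)+\Phi^{t-1}.
$$
Take full expectations and sum over $t$, applying Jensen's inequality to the snapshots as in (10). Since $\Phi^0\le\frac{\alpha\mu}2\|x^0-x^\star\|^2\le\alpha\,\mathcal U(x^0)$,
$$
\sum_{t=1}^K\mathbb E\,\mathcal U(x^t)\le2\alpha\,\mathcal U(x^0)+\Phi^0\le3\alpha\,\mathcal U(x^0).
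$$
The claim follows from $K\ge6\alpha$ and the convexity of $u$. ∎

Hence $\lceil\log_2(1/\varepsilon)\rceil$ calls of OUTER give an $\varepsilon$-accurate algorithm.

### B.5 Step 4: Rounds and Slots

The schedule depends only on the variables $Q$, so it conforms to Definition 2. One call of OUTER makes $K\le7\alpha$ calls of PROX. In expectation, it thus makes $K(k_0+2)=\tilde O(\alpha)$ calls of Step. We use
$$
\alpha=\tilde O\big(\sqrt{1+\beta/\mu}\big),\qquad\alpha H\le4\chi\sqrt{(\lambda+L)/\mu}=\tilde O(\sqrt\kappa).
$$

*Differences on balls.* Level $j$ is refreshed $\tilde O(\alpha H2^{-j})=\tilde O(h_j)$ times in expectation. Each refresh takes at most $2R/h_j$ rounds and $2\min\{n,b_j\}$ slots. Since the leader attains the minimum in (1), all $J$ levels together take $\tilde O(R)$ rounds and $\tilde O(\mathcal C(R))$ slots.

*Network-wide operations.* Snapshots and the estimates in Step take $\tilde O(\alpha D)=\tilde O(R)$ rounds. The snapshots take $O(\alpha n/q)$ slots. In each call of PROX, the expected number of slots spent on the estimates is at most
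$$
2k_0b_*+\sum_{k\ge1}2^{2-k}\min\{n,2^kb_*\}=\tilde O(b_*).
$$
By the choice of $q$,
$$
\frac{\alpha n}q\le2\max\Big\{n,\sqrt{n\bar\kappa/m}\Big\},\qquad\alpha b_*\le\alpha+16\chi^2\sqrt{n\bar\kappa/m}.
$$
These operations therefore take $\tilde O(T_\circ)$ slots, which is $\tilde O(n+\mathcal C(R))$ by Proposition 4(a).

Multiplying by the $O(\Lambda)$ calls of OUTER proves Theorem 5. ∎
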